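# Piecewise-stationary Bandits with Previews: The Cost of a Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an $n$-armed bandit whose reward vectors lie in $[0,1]^n$, may have dependent coordinates, and are stationary on each of $k$ unknown segments of a horizon $T$. A randomized agent makes two queries per step and competes with the arm of highest mean. Yu and Mannor (2009), whose queries are answered after the choice, argued that detecting a change costs regret of order $\log T$. They asked about an agent who queries two arms and takes the better one. We call a query answered before the choice a *preview*. For $n\ge6$ and $2\le k\le T/10$, we determine the minimax regret up to absolute constants, with no assumption on the gaps or on the sizes of the changes. It is $\Theta(\min\{T,\,k(n+\log(T/k))\})$ when one of the two queries is a preview, and $\Theta(\min\{T,\,kn\})$ when both are. The logarithmic lower bound for one preview holds even if all past rewards are revealed.

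## 1. Introduction

An agent who learns only from the past cannot tell a change from a run of luck until the run has become improbable. An agent who sees every reward before choosing has no need to tell them apart. How much must an agent see in advance before the waiting becomes unnecessary?

Yu and Mannor (2009) study the first kind of agent, with $\ell$ side observations of past rewards per step. Their regret bound is of order $kn\log T$, with factors that depend on the gap between the arms and on the size of the changes. They argue that $k\log T$ is unavoidable for algorithms that detect changes and then react. They close by proposing a model in which the agent queries two arms and receives the better one. We solve that model, and also the intermediate one in which only one answer arrives in time. Two examples illustrate the distinction.

**Example 1.1 (Two quotes).** Each day a buyer obtains binding quotes from two of $n$ suppliers and accepts the better one. The suppliers share costs, so their prices are dependent, and the market occasionally shifts. The buyer wants to match the supplier that is currently best on average.

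**Example 1.2 (One measurement).** A radio can measure two of $n$ channels per slot, but only one measurement finishes before transmission begins. It may transmit on that channel or on any other.

With two queries per step, $n\ge6$ and $2\le k\le T/10$, the minimax regret is as follows.

| Previews among the two queries | Minimax regret | Source |
|---|---|---|
| none | $\Omega(\sqrt{kT})$ | classical |
| one | $\Theta(\min\{T,\ k(n+\log(T/k))\})$ | Corollary 6.2 |
| two | $\Theta(\min\{T,\ kn\})$ | Corollary 5.2 |

The logarithmic cost of a change therefore survives one preview, for every algorithm, and disappears with the second. With one preview, the number of arms and the logarithm add instead of multiplying.

Section 2 gives the setting and Section 3 reviews related works. Section 4 proves the lower bounds. Sections 5 and 6 match them for two previews and for one. Section 7 discusses what remains open.

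## 2. Setting

The arms are $1,\dots,n$, with $n\ge2$. The reward vector at step $t$ is $b_t\in[0,1]^n$ and its mean is $\beta_t$. Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$.

### 2.1. Reward Process

The vectors $b_1,\dots,b_T$ are independent. The horizon is divided into at most $k$ intervals, called *segments*, and the vectors in one segment have a common distribution. The segments and distributions are fixed in advance and unknown to the agent. The coordinates of a vector may be dependent. Segments may be short, changes may be small, and arms may be tied.

### 2.2. Decision-maker

**Assumption 2.1 (Previews and side observations).** At step $t$, the agent observes up to $m$ coordinates of $b_t$ of its choice, called previews. It then plays any arm $a_t$ and receives and observes $b_t(a_t)$. Finally, it observes up to $\ell$ further coordinates of $b_t$. The agent may randomize.

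The side observations of Yu and Mannor correspond to $m=0$.

### 2.3. Notion of Regret

We keep their regret,

$$R_T=\sum_{t=1}^T\max_i\beta_t(i)-\sum_{t=1}^T\mathbb E[b_t(a_t)].$$

Let $R^*_{m,\ell}$ be its minimax value for given $n$, $k$ and $T$. With previews, a step can have negative expected regret. A lower bound must prevent such gains from cancelling the cost of the changes.

## 3. Related Works

The related models differ in when the queries are answered and in whether the baseline moves.

### 3.1. Queries Answered After the Choice

Without previews or a gap assumption, the usual two-point argument on $k$ blocks gives regret $\Omega(\sqrt{kT})$, even for $\ell=n$. Avner et al. (2012) separate the queried arm from the played arm, and query in proportion to the square root of the playing distribution. We use the same relation between two distributions. Rouyer and Seldin (2020) obtain a gap-dependent, horizon-free bound for stationary rewards. Lu et al. (2024) obtain regret $O(\sqrt{n|I|\log n}\,\log^{3/2}T)$ on every interval $I$ with one side observation.

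### 3.2. Queries Answered Before the Choice

Bhaskara et al. (2023) show that the gain from taking the better of two choices can pay for learning. For stationary bandits, they obtain $O(n^2\log T)$ with two probes of independent arms, and $\tilde O(n^{8/3}T^{1/3})$ with four probes of dependent arms.

The closest result is that of Guan (2026, Theorem 8). With two previews, it gives regret at most $32(n-\sqrt n)$ against the best *fixed* arm on any fixed reward sequence. Section 5 shares its devices of centering observations at one of the two arms and charging the second-order error to the gain from the maximum. The underlying potential goes back to Audibert and Bubeck (2009). The new ingredient in Section 5 is a way to keep every weight at least of order $1/n$ at no recurring cost.

Lindståhl et al. (2020) study one advance measurement in stationary bandits, against a baseline that also measures. Bacchiocchi et al. (2026) study queries that name the best arm. We know of no earlier tight bound for previews under changing distributions.

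### 3.3. Tracking and Change Detection

Tracking algorithms (Herbster & Warmuth, 1998; Auer et al., 2002) keep their weights above a floor that vanishes with the horizon, and their bounds contain a logarithm per switch. Logarithmic detection delay goes back to Lorden (1971). Our lower bound plants a change in one of many windows, as do Garivier and Moulines (2008).

Section 6 follows Yu and Mannor in resetting a learner when a detector fires, and uses the statistic of Page (1954). It also uses the known idea of following an alternative with a tiny initial weight, so as to lose almost nothing against a default (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011).

## 4. Lower Bounds

**Theorem 4.1 (One preview).** *Let $n\ge2$ and $2\le k\le T/10$. For every $\ell$, including $\ell=n$,*

$$R^*_{1,\ell}\ \ge\ \frac1{30}\left\lfloor\frac k2\right\rfloor\left\lfloor\log_{10}\frac Tk\right\rfloor .$$

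*Remark 1.* The construction uses two distributions, which may be disclosed to the agent. All gaps are at least $1/5$, and each change moves a mean by $4/15$. The bound therefore also holds under the gap and change-size assumptions of Yu and Mannor.

*Proof.* We construct an outcome that no single preview can recognize, and then hide runs of it.

**Step 1 (The distributions).** Arms $3,\dots,n$ always pay zero. Under the distribution $P$, the first two arms pay as follows.

| Outcome | $b(1)$ | $b(2)$ | Probability |
|---|---|---|---|
| $\omega$ | $1/3$ | $2/3$ | $1/5$ |
| $\omega'$ | $1/3$ | $0$ | $2/5$ |
| $\omega''$ | $1$ | $2/3$ | $2/5$ |

The distribution $Q$ is the point mass at $\omega$. Arm 1 is best under $P$, and arm 2 is best under $Q$.

Fix the agent's random seed and all past vectors. Let $\pi_t=1$ if the agent would play arm 2 when $b_t=\omega$, and let $\pi_t=0$ otherwise. Under $Q$, the regret of the step is at least $(1-\pi_t)/3$.

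Under $P$, the only way to beat arm 1 is to play arm 2 on $\omega$. Whichever arm is previewed, $\omega$ looks the same as $\omega'$ or $\omega''$. Hence, if $\pi_t=1$, the agent also plays arm 2 on one of those outcomes. The expected regret of the step is thus at least

$$\pi_t\left(\tfrac25-\tfrac15\right)\tfrac13=\frac{\pi_t}{15}.$$

In particular, no step has negative expected regret under either distribution.

**Step 2 (The changes).** Let $h=\lfloor\log_{10}(T/k)\rfloor$. Take $\lfloor k/2\rfloor$ consecutive blocks, each made of $5^h$ windows of length $h$. They fit in the horizon because $h5^h\le10^h\le T/k$.

Use $P$ by default. Independently in each block, with probability $1/2$, choose a uniformly random window and use $Q$ there. If a window is chosen in the last block, continue with $Q$ until time $T$. There are at most $k$ segments.

**Step 3 (The regret of a block).** Fix the choices in earlier blocks. Let $u_w$ be the expected value of $\sum_{t\in w}\pi_t$ when window $w$ is chosen, and let $\bar u\in[0,h]$ be the average of the $u_w$. Given that a window is chosen, the block has expected regret at least $(h-\bar u)/3$.

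Suppose that none is chosen. All outcomes in $w$ still equal $\omega$ with probability $5^{-h}$. Conditionally on this event, the rewards up to the end of $w$ have the same law as when $w$ is chosen. The expected regret of the block is therefore at least $\sum_w5^{-h}u_w/15=\bar u/15$.

The average of the two cases is at least $h/30$. Summing over the blocks bounds the average regret, so some fixed choice of windows gives the claim. □

The dependence on $n$ comes from a standard search argument.

**Proposition 4.2 (Search).** *For all $m$, $\ell$ and $1\le k\le T$,*

$$R^*_{m,\ell}\ \ge\ \frac k2\min\left\{\left\lfloor\frac Tk\right\rfloor,\left\lfloor\frac n{2(m+\ell+1)}\right\rfloor\right\}.$$

*Proof.* Let $h$ be the minimum in the statement. Divide the horizon into $k$ blocks of length at least $\lfloor T/k\rfloor$. In each, an independent uniformly random arm pays 1 and the others pay 0. An agent who sees only zeros touches at most $n/2$ arms in the first $h$ steps of a block. With probability at least $1/2$, it misses the paying arm throughout those steps. No step has negative regret. □

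## 5. Multi-armed Bandits with Two Previews

### 5.1. The BTF Algorithm

The algorithm (Figure 1) keeps a distribution $q$ above a floor that does not depend on $T$. An arm near the floor is previewed only alongside an arm well above it. Such an arm gains weight only when it beats its partner, and the agent collects the difference at that same step. This gain pays for the floor.

> **Initialize** $q$ to the uniform distribution, and let $\phi=1/(10n)$. At each step:
>
> 1. (Weights.) Call arm $i$ *heavy* if $q(i)\ge2\phi$, and *light* otherwise. Let $S=\sum_{i\text{ heavy}}q(i)^2$. Set $p(i)=q(i)^2/S$ for heavy arms and $p(i)=0$ for light arms.
> 2. (Previews.) Draw $I\sim p$ and toss a fair coin. Independently of $I$, draw $J\sim p$ on heads and $J\sim q$ on tails. Preview $I$ and $J$, and play the better one.
> 3. (Update.) On tails only, let $d=b_t(J)-b_t(I)$ and set
> $$D=\max\Big\{\frac{q(J)}{1-d/10},\ \phi\Big\}-q(J),\qquad q:=q+D(e_J-p),$$
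> where $e_J$ is the $J$-th unit vector.

*Figure 1.* Best of two with a floor (BTF).

### 5.2. BTF Regret

**Theorem 5.1 (BTF regret).** *For every fixed sequence of vectors in $[0,1]^n$, every interval $[t_1,t_2]$ and every arm $a$, the BTF algorithm satisfies*

$$\sum_{t=t_1}^{t_2}\big(b_t(a)-\mathbb E[b_t(a_t)]\big)\le200n.$$

*Consequently, $R_T\le200kn$.*

*Remark 2.* The algorithm knows neither $k$ nor $T$, and uses no side observations.

*Proof.* We show that regret against $a$ is matched by a decrease of $1/q(a)$.

**Step 1 (The floor is preserved).** Suppose that $q$ is a distribution with all entries at least $\phi$. The light arms have total mass at most $1/5$, and the largest entry is heavy. Thus

$$S\ge\frac{16}{25n},\qquad q(i)q(j)\le S\quad\text{for all }i,j. \tag{1}$$

The update preserves total mass, and $|D|\le q(J)/9$. By (1), a heavy arm other than $J$ loses at most a ninth of its weight. A light arm other than $J$ is unchanged. The new weight of $J$ lies between $q(J)$ and $q(J)+D\ge\phi$. So all entries remain at least $\phi$.

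**Step 2 (One update).** Condition on the past, on tails and on $I$. Write $b=b_t$ and $d_j=b(j)-b(I)$. Let $\xi_j$ be the change in $1/q(a)$ when $J=j$.

If $j=a$, the new weight is $p(a)q(a)+(1-p(a))(q(a)+D)$. Convexity of $1/x$ gives

$$q(a)\xi_a\le-(1-p(a))\,d_a/10. \tag{2}$$

If $a$ is light, then $p(a)=0$ and all other $\xi_j$ vanish. Suppose that $a$ is heavy and $j\ne a$. Then

$$\xi_j=\frac{D/S}{1-Dq(a)/S}.$$

If $j$ is light and $d_j\le0$, this is nonpositive. In all other cases the floor is inactive, so $D=q(j)y/(1-y)$ with $y=d_j/10$. Setting $\rho=q(j)q(a)/S\le1$, we get

$$q(j)\xi_j=\frac{q(j)^2}{S}\cdot\frac{y}{1-(1+\rho)y}.$$

The last fraction is at most $y+\frac52y^2$. For light $j$, (1) gives $q(j)/S\le5/16$. Hence

$$10\,q(j)\xi_j\le\begin{cases}p(j)\,(d_j+|d_j|/4),&j\text{ heavy},\\ q(j)\,d_j^+/2,&j\text{ light}.\end{cases} \tag{3}$$

**Step 3 (Comparison with the reward).** Let $\bar b=\sum_ip(i)b(i)$, and let

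$$U=\sum_{i,j}p(i)p(j)(b(j)-b(i))^+,\qquad V=\sum_{i,j}p(i)q(j)(b(j)-b(i))^+.$$

The expected reward of the step is $\bar b+U/2+V/2$. When two arms are drawn independently from $p$, their difference has mean $0$ and mean absolute value $2U$. Add (2) and (3) over $j$, using only (2) if $a$ is light, and average over $I$. This gives

$$10\,\mathbb E[\xi_J\mid\text{tails}]\le\bar b-b(a)+U/2+V/2.$$

Tails has probability $1/2$. Writing $q_t$ for the weights at step $t$, we obtain

$$b_t(a)-\mathbb E[b_t(a_t)]\le20\,\mathbb E\left[\frac1{q_t(a)}-\frac1{q_{t+1}(a)}\right].$$

The sum over an interval is at most $20/\phi=200n$. To bound $R_T$, condition on the reward sequence and apply this on each segment to an arm of highest mean. □

**Corollary 5.2.** *If $m\ge2$, $n\ge2(m+\ell+1)$, $\ell\le m$ and $1\le k\le T$, then $R^*_{m,\ell}=\Theta(\min\{T,kn/m\})$.*

*Proof.* Split the arms evenly into $\lfloor m/2\rfloor$ groups, run BTF in each, and play the best previewed arm. On each segment, apply Theorem 5.1 to a group containing a best arm. Also, $R_T\le T$ always. The lower bound is Proposition 4.2. □

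## 6. Multi-armed Bandits with One Preview

We now take $m=\ell=1$. The agent can observe any two arms at a step, but cannot always collect their maximum. It can, however, use the following *pair rule* on arms $i$ and $j$. Preview one of them, chosen uniformly. Play it with probability equal to its previewed reward, and otherwise play the other. With $d=b(j)-b(i)$, the expected reward given $b$ is

$$\tfrac12\big[b(j)-b(i)d\big]+\tfrac12\big[b(i)+b(j)d\big]=b(i)+\frac{d+d^2}2. \tag{4}$$

We define the *score* of $j$ against $i$ to be

$$X=\frac d2+\frac{d^2}8 .$$

It satisfies $|X|\le\frac58|d|$ and $X\ge-\frac38$.

### 6.1. The PR Algorithm

The algorithm (Figure 2) groups the steps into *rounds* of three. A *run* is a sequence of rounds between resets. For $e\ge0$, epoch $e$ of a run consists of its rounds $2^e,\dots,2^{e+1}-1$. Each epoch has an *incumbent* arm, which is played by default. The algorithm combines three mechanisms.

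- Each incumbent is learned from the preceding epoch alone, so old data are soon forgotten.
- Each arm is watched until its cumulative score has moved by a constant. The time this takes sets the *level* at which the arm is tested, and faster levels have priority. This lets all time scales share the queries.
- A reset occurs only after the tests have earned enough, in expectation, to pay for a new run. We therefore never need to bound the number of false alarms.

> **Input:** $T$. Let $\theta=2^{-30}$ and $\Lambda=2^{36}n+2\log T$.
>
> Each arm $j$ has a sum $Z_j$ and a count $N_j$. Each level $r$ has a statistic $Y_r$, a waiting list, and at most one open test, with capital $W_r$. A run begins with incumbent 1, all $Z_j,N_j,Y_r$ equal to zero, empty lists and no open tests.
>
> In a round with incumbent $i$, items 1–3 take one step each. All scores are against $i$.
>
> 1. (Learn.) If the round begins an epoch, set $q$ to the uniform distribution. Let $p(j)\propto q(j)^2$. Draw $I\sim p$ and $J\sim q$ independently. Play $i$, observe $I$ and $J$, and move the signed mass
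> $$\theta\,\frac{q(I)q(J)}{q(I)+q(J)}\,\big(b(J)-b(I)\big)$$
> from $q(I)$ to $q(J)$.
> 2. (Watch.) Take the next arm $j$ in cyclic order. Play $i$ and observe the score $X$ of $j$. Add $X$ to $Z_j$ and $1$ to $N_j$. If $|Z_j|\ge512$, the watch ends: append $j$ to the list of level $\lceil\log_2N_j\rceil$ unless it is already on that list, and set $Z_j=N_j=0$.
> 3. (Test.) Take the lowest level $r$ with an open test or a nonempty list. If there is none, just play $i$. If level $r$ has no open test, remove the first arm from its list and open a test of that arm with $W_r=31$. Let $j$ be the tested arm. With probability $e^{Y_r}/(T+e^{Y_r})$, use the pair rule on $i$ and $j$, and otherwise play $i$. In both cases observe the score $X$ of $j$, and set
> $$Y_r:=(Y_r+X)^+,\qquad W_r:=W_r+X-2^{7-r}.$$
> Close the test if $W_r<0$.
> 4. (Reset or advance.) If some $Y_r\ge\Lambda$, begin a new run. Otherwise, if the round ends epoch $e$, choose one of its last $\lceil2^{e-1}\rceil$ rounds uniformly. The arm $I$ of that round becomes the incumbent.

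*Figure 2.* Prepaid resets (PR).

### 6.2. PR Regret

**Theorem 6.1 (PR regret).** *With one preview and one side observation per step, the PR algorithm satisfies*

$$R_T\le2^{21}k\Lambda=O\big(k(n+\log T)\big)$$

*for every reward process of Section 2.1.*

*Remark 3.* The algorithm knows $T$ but not $k$. Its constants are chosen to simplify the proof and are far too large for practical use.

*Proof.* The first step bounds the earnings of the tests, and the second analyzes the learner. The next two bound the time to a reset. The last two compare the regret of the incumbents with the earnings.

**Step 1 (Resets are prepaid).** Let $i_t$ be the incumbent at step $t$, let $M$ be the number of resets, and put $\Gamma=\Lambda-\log T-1$.

Since $e^x\le1+x+\frac34x^2$ for $x\le1$, every score satisfies $e^X-1\le(d+d^2)/2$. Let $\Phi(y)=\log(1+e^y/T)$. Consider a test step with statistic $Y$, and let $\alpha=e^Y/(T+e^Y)$. By (4), the expected gain over the incumbent, given the past and the current vector, is

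$$\alpha\,\frac{d+d^2}2\ \ge\ \log\big(1+\alpha(e^X-1)\big)=\Phi(Y+X)-\Phi(Y).$$

Replacing $Y+X$ by its positive part raises $\Phi$ by at most $\Phi(0)\le1/T$. The potential $\sum_r(\Phi(Y_r)-\Phi(0))$ is nonnegative, is zero at the start of a run, and is at least $\Gamma$ just before a reset. The total expected gain over the incumbents is thus at least $\Gamma\,\mathbb E M-1$. Since $i_t$ is independent of $b_t$,

$$R_T\le\mathbb E\sum_{t=1}^T\big(\max_j\beta_t(j)-\beta_t(i_t)\big)-\Gamma\,\mathbb E M+1. \tag{5}$$

**Step 2 (The learner).** Fix a segment, with mean $\beta$ and a best arm $a$. Define

$$\Delta_j=\beta(a)-\beta(j),\qquad v(i,j)=\mathbb E(b(i)-b(j))^2,\qquad s=\max_j\{v(a,j)-16\Delta_j\}\in[0,1].$$

Imagine the update of item 1 running forever on this distribution from uniform weights, and drawing arms $I_1,I_2,\dots$. Let $G(u)=\mathbb E\sum_{t\le u}\Delta_{I_t}$. This is a deterministic, nondecreasing function.

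For $j\ne a$, put $h=q(a)q(j)/(q(a)+q(j))\le q(a)$ and $\delta=b(a)-b(j)$. The event $\{I,J\}=\{a,j\}$ has probability $p(j)q(a)^2/h$. On this event, $q(a)$ increases by $\theta h\delta$. As $1/(1+y)\le1-y+2y^2$ for $|y|\le\frac12$, the change in $1/q(a)$ is at most

$$\frac h{q(a)^2}\big(-\theta\delta+2\theta^2\delta^2\big).$$

Given the past, the expected change in $1/q(a)$ is therefore at most

$$\sum_jp(j)\big(-\theta\Delta_j+2\theta^2v(a,j)\big)\le-\frac\theta2\sum_jp(j)\Delta_j+2\theta^2s.$$

Initially $1/q(a)=n$, and it remains positive. Summing gives

$$G(u)\le2n/\theta+4\theta su. \tag{6}$$

**Step 3 (The load of the tests).** We prove a claim that holds for all reward sequences:

> If $w$ consecutive rounds contain no reset, and each serves a test of level at most $\bar r$, then $w\le2^{\bar r}\Lambda$.

A watch takes at least 512 samples, so only levels $r\ge9$ occur. A capital therefore never falls below $-1$. Also, $W_r\le31+Y_r$ throughout a test, because this holds at its opening and the increments of $Y_r$ dominate those of $W_r$.

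During the $w$ rounds, let level $r$ be served $B_r$ times and receive $A_r$ new list entries. It serves at most $1+n+A_r$ tests. Each loses at most 32 in capital, except that a test already open may lose an additional $\Lambda$. The scores at this level sum to at most $\Lambda$, since $Y_r$ stays below $\Lambda$. Hence

$$2^{7-r}B_r\le2\Lambda+32(1+n+A_r). \tag{7}$$

An entry at level $r$ comes from a watch of $N$ samples, where $N\le2^r<2N$. The rounds contain $w$ watch samples, and each arm has at most one watch in progress when they begin. Thus

$$\sum_{r\le\bar r}2^rA_r\le2(w+n2^{\bar r}).$$

Solving (7) for $B_r$, summing, and using $\Lambda\ge4n$, we get

$$w=\sum_{r\le\bar r}B_r\le\frac w2+2^{\bar r}\Big(\frac\Lambda{32}+n+\frac12\Big)\le\frac w2+\frac{2^{\bar r}\Lambda}2 .$$

This proves the claim.

**Step 4 (The time to a reset).** Return to the segment of Step 2 and fix an incumbent $i$. Let $j^*$ maximize

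$$g_j=\frac{\beta(j)-\beta(i)}2+\frac{v(i,j)}{16}.$$

The score $X$ of $j^*$ has mean $\mu=g_{j^*}+v(i,j^*)/16$. We have $g_{j^*}\ge g_a\ge\Delta_i/2$. Since $v(a,j)\le2v(i,a)+2v(i,j)$, we also have

$$2g_{j^*}\ge g_a+g_j\ge\frac{v(a,j)-16\Delta_j}{32}\qquad\text{for every }j.$$

It follows that

$$\mu\ge\max\{\Delta_i/2,\ s/64\},\qquad\mathbb EX^2\le\tfrac{25}{64}v(i,j^*)\le7\mu. \tag{8}$$

Suppose that $\mu>0$. Consider at least $2^{13}\Lambda/\mu$ consecutive rounds that lie in this segment and, unless a reset intervenes, in one epoch with incumbent $i$. We claim that, given any past, they contain a reset with probability at least $1/2$.

Each score comes from a fresh reward vector, and the arms are selected before that vector is seen. We may therefore regard the watch scores of $j^*$, and the scores of any new test of $j^*$, as initial parts of infinite i.i.d. sequences distributed as $X$.

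Let $N_0=\lceil1536/\mu\rceil\le2048/\mu$. From any state, a watch of $j^*$ survives $N_0$ further samples only if their sum is below 1024. By (8) and Chebyshev's inequality, this has probability at most $28/512$. A new watch ends in fewer than $256/\mu$ samples only if a centered partial sum reaches 256 in absolute value. By Kolmogorov's inequality, this has probability at most $14/512$.

Thus, except with probability $70/512<1/4$, the current and next watches of $j^*$ both end within $2nN_0\le1024\Lambda/\mu$ rounds, and the second has between $256/\mu$ and $2048/\mu$ samples. Unless a reset has occurred, $j^*$ is then on the list of a level $\bar r$ with

$$2^{7-\bar r}\le\mu/2,\qquad2^{\bar r}\le4096/\mu.$$

Consider the next test of $j^*$ opened at this level. By (8) and $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb E\exp\big(-(X-2^{7-\bar r})/14\big)\le e^{\mu/28}(1-\mu/28)\le1.$$

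So $e^{-W_{\bar r}/14}$ is a nonnegative supermartingale during that test. By the maximal inequality, its capital ever becomes negative with probability at most $e^{-31/14}<1/4$.

Outside these two exceptional events, level $\bar r$ has a waiting arm or an open test until the next reset. By Step 3, that reset comes within a further $4096\Lambda/\mu+1$ rounds. This proves the claim.

**Step 5 (The regret of the incumbents).** Discard the at most $k$ rounds that straddle a change or are cut off by the horizon. They contribute at most $3k$ to the sum in (5). Divide the other rounds into *pieces*, the maximal stretches lying in one segment and one run. A piece is *fresh* if it contains the first round of its run. Its *cost* is its contribution to the sum in (5), namely $3\Delta_i$ for each round with incumbent $i$.

Condition on the past at the start of a piece, and let $L$ be its number of rounds. Step 4 has two consequences.

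First, consider the part of one epoch that lies in the piece. If its incumbent has $\Delta_i>0$, every $\lceil2^{14}\Lambda/\Delta_i\rceil$ rounds of it produce a reset with conditional probability at least $1/2$. Its expected length is at most twice that number, so

$$\mathbb E[\text{cost of this part}]\le3\cdot2^{16}\Lambda. \tag{9}$$

Second, suppose that $s>0$, and put $\tau=\lceil2^{19}\Lambda/s\rceil$. Among any $4\tau$ consecutive rounds of a run, the last $2\tau$ meet at most two epochs. Hence some $\tau$ consecutive rounds lie in one epoch. By (8) and Step 4, $\mathbb P(L>4\tau u)\le2^{-u}$ for all integers $u\ge0$. Therefore $\mathbb EL\le8\tau$, and

$$s\,\mathbb EL\le2^{23}\Lambda. \tag{10}$$

Both (9) and (10) are trivial when the respective quantity $\Delta_i$ or $s$ is zero.

Applying (9) to every epoch would lose a logarithmic factor, so we use a telescoping sum. Put

$$\gamma_e=G(2^e)-G(\lfloor2^{e-1}\rfloor)\ge0.$$

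If epoch $e$ begins in the piece, its learner can be coupled with the one in Step 2 until the epoch or the piece ends. The next incumbent is drawn from at least $2^{e-1}$ rounds and serves for at most $2^{e+1}$. Since gaps are nonnegative, the expected cost of epoch $e+1$ within the piece, given the past at the start of epoch $e$, is at most $12\gamma_e$. The learners of different epochs have the same function $G$, so these bounds telescope.

In a fresh piece, epoch 0 costs at most 3, and epoch $e$ begins only if $2^e\le L$. By (6) and (10), the expected cost of the piece is at most

$$3+12\,\mathbb E\sum_{e:\,2^e\le L}\gamma_e\ \le\ 3+12\,\mathbb E\,G(L)\ \le\ 3+24\cdot2^{30}n+\tfrac38\Lambda\ \le\ \Gamma. \tag{11}$$

Now suppose that the piece is not fresh, and begins in epoch $e_0$. Apply (9) to epochs $e_0$, $e_0+1$ and $e_0+2$. If an epoch $e\ge e_0+2$ begins in the piece, then all of epoch $e-1$ lies in it, so $2^e\le2L$. The expected cost of the piece is at most

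$$9\cdot2^{16}\Lambda+12\,\mathbb E\,G(2L)\le2^{20}\Lambda. \tag{12}$$

**Step 6 (Conclusion).** There are at most $M+1$ fresh pieces, and each segment has at most one other piece. Whether a piece of either kind begins at a given round is determined by the past. We may thus sum the conditional bounds (11) and (12) in (5):

$$R_T\le3k+2^{20}k\Lambda+\Gamma(\mathbb EM+1)-\Gamma\,\mathbb EM+1\le2^{21}k\Lambda.\qquad\square$$

**Corollary 6.2.** *If $n\ge2$ and $2\le k\le T/10$, then*

$$R^*_{1,1}=\Theta\big(\min\{T,\ k(n+\log(T/k))\}\big).$$

*Proof.* Given $k$, run a new copy of PR on each block of $\lceil T/k\rceil$ steps, with that length as its horizon. The blocks and segments have at most $2k$ nonempty intersections. Theorem 6.1 and $R_T\le T$ give the upper bound.

Theorem 4.1 gives the lower bound $\Omega(k\log(T/k))$. Proposition 4.2 gives $\Omega(\min\{T,kn\})$ for $n\ge6$. For smaller $n$, the first bound already covers that term. □

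## 7. Discussions

The two rates differ in what the agent can do with evidence of a change. Such evidence consists of steps at which a neglected arm does well. With two previews, the agent collects the difference on those steps, whether or not anything has changed. With one preview, the distribution $P$ makes every attempt to collect it unprofitable. The agent must then wait until the run is too long to be luck.

Our results leave several cases open. Theorem 4.1 uses dependence between the arms, and we have not determined the rate for one preview of independent arms. The PR algorithm needs its side observation to compare two arms while playing a third, so Theorem 6.1 does not cover $m=1$, $\ell=0$. We have also not determined how the one-preview rate improves as $\ell$ grows. Finally, replacing $\log T$ by $\log(T/k)$ in Corollary 6.2 uses knowledge of $k$. Without that knowledge, Theorem 6.1 is optimal up to constants when $2\le k\le\sqrt T$.
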